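# Eigenvalue Outliers of non-Hermitian Random Matrices on Bounded-Degree Graphs with Many Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity theory of eigenvalue outliers assumes that the underlying graph is locally a tree. We remove this assumption for matrices whose entries are bounded, local functions of independent random variables. On every sequence of bounded-degree graphs, the smallest singular value of $A_n-z$ is asymptotically the minimum of two quantities. One is determined inside balls of radius slightly larger than $\log\log n$. The other is deterministic, and comes from extended vectors whose entries are local functions of the disorder. The scale $\log\log n$ is optimal. For identically distributed disorder on graphs that approximate the Cayley graph of an arbitrary group up to this scale, we count the outliers exactly. The count holds in discs that avoid the spectrum of the infinite system and on whose boundary a deterministic resolvent stays bounded. For oriented graphs with a height function, the outlier equation of Neri and Metz survives the cycles, while their formula for the eigenvector moments has to be changed.

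***Introduction.*** The stability, stationary state and relaxation of a linear process on a network depend on a few eigenvalues of a sparse matrix, and these are often outliers. Neri and Metz [1] computed such outliers and their eigenvectors with the cavity method, and found universal formulas for oriented graphs. Their derivation is heuristic and needs a local tree structure. They closed by calling for a general theory that also covers matrices with many cycles.

The rigorous results obtained since then mostly rely on the randomness of the graph. They give the outliers of weighted and inhomogeneous Erdős–Rényi graphs [2–4] and the spectral edge of sparse random digraphs [5–7]. They also give the norms of polynomials, with deterministic coefficients, in random permutation representations of free groups and surface groups [8–10].

Less is known for a prescribed graph with random weights. The closest result is that of Mohanty, O'Donnell and Paredes [11], who sharpened a bound of Bilu and Linial [12]. They showed that a random signing of a $d$-regular graph has norm at most $2\sqrt{d-1}+o(1)$ if every ball of radius $r\gg(\log\log n)^2$ contains at most one cycle. Estimates for arbitrary patterns need growing degrees to be sharp [13], or lose at least a constant factor [14]. For graphs with many cycles there are cavity calculations for special structures [15], and limit theorems for Hermitian spectral distributions [16], which do not detect outliers.

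In this Letter we prove a theory of outliers that assumes nothing about the graph except bounded degree. Its mechanism is that the spectral projection on extended outliers responds only weakly to the disorder. This replaces the independence of the branches of a tree. We then apply the theory to random signs, to homogeneous disorder and to oriented matrices. The Supplement contains all proofs.

***Sparse matrices.*** Let $G_n$ be any graph with $n$ vertices and degrees at most $d$, and let $B(x,r)$ denote its balls. The disorder $\omega=(\omega_x)$ consists of independent random variables, one for each vertex, with arbitrary laws. A complex matrix $A_n(\omega)$ is *local* if, for a fixed range $r$,

- its entries are bounded by a constant;
- the entry $A_{xy}$ vanishes unless $y\in B(x,r)$;
- the entry $A_{xy}$ depends only on the disorder in $B(x,r)$.

None of the constants depends on $n$. Examples are adjacency matrices with directed or reciprocal random weights, Laplacians, and matrices with diagonal disorder. We write w.h.p. for "with probability tending to one".

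***Outliers of non-Hermitian matrices.*** We study the spectrum through
$$s(z)=\min_{\|\psi\|=1}\|(A_n-z)\psi\| .\tag{1}$$
The zeros of $s$ are the eigenvalues, and its sublevel sets are the pseudospectra. For a Hermitian matrix, $s(z)$ is the distance from $z$ to the spectrum.

Fix any two integer sequences with
$$L_n\to\infty,\qquad \frac{L_n}{\log\log n}\to0,\qquad \frac{R_n}{\log\log n}\to\infty .\tag{2}$$
Let $s_{\rm loc}(z)$ be the minimum in Eq. (1) over unit vectors supported in some ball of radius $R_n$. It accounts for defects and rare regions. An *extended outlier* is an eigenvalue at which $s_{\rm loc}$ stays bounded away from zero.

***General theory.*** A *cavity vector* is a random vector $\psi$ such that each entry $\psi_x$ is a function of the disorder in $B(x,L_n)$, and
$$\mathbb E\|\psi\|^2=1,\qquad \mathbb E\sum_x|\psi_x|^4\le\frac1{\log n}.\tag{3}$$
Define the deterministic function
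$$s_{\rm cav}(z)=\inf\Big\{\big(\mathbb E\|(A_n-z)\psi\|^2\big)^{1/2}:\ \psi\text{ is a cavity vector}\Big\}.\tag{4}$$

**Theorem 1.** *For every sequence of bounded-degree graphs and local matrices,*
$$s(z)-\min\{s_{\rm loc}(z),s_{\rm cav}(z)\}\to0\tag{5}$$
*in probability, uniformly for $z$ in compact sets.*

Extended outliers therefore occur only near the deterministic set where $s_{\rm cav}$ is small. If such an outlier $\lambda$ is nondegenerate, in the sense that the second smallest singular value of $A_n-\lambda$ stays bounded away from zero, then its eigenvector is close to a multiple of a cavity vector (Section S3 D).

***Random signs.*** With random signs the cavity term can be dropped.

**Theorem 2.** *Take a deterministic matrix with bounded entries, supported on the diagonal and on the edges of a bounded-degree graph. Multiply the two entries of each edge by a common uniform sign, independently over edges. Then $s(z)-s_{\rm loc}(z)\to0$ in probability, uniformly on compact sets. In the Hermitian case, the extreme eigenvalues are within $o(1)$, in probability, of the extreme eigenvalues found in balls of radius $R_n$.*

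*For every constant $C$, both this theorem and Theorem 1 fail for some graphs if $R_n=C\log\log n$.*

In particular, w.h.p. the new eigenvalues of a random 2-lift of any bounded-degree graph are bounded in modulus by the largest spectral radius of a ball of radius $R_n$, up to $o(1)$. For fixed degree, this removes the condition on cycles from [11] and reaches the optimal radius. We do not reproduce the explicit error and probability bounds of [11].

***Homogeneous disorder.*** Let $\Gamma$ be an infinite, finitely generated group that acts on the right on a set $V_n$ of $n$ points. Link $x$ to $xg$ for each generator $g$, and put $(\sigma_n(g)\psi)_x=\psi_{xg}$. We assume the following.

- **(C1)** Each $g\ne e$ fixes $o(\log n)$ points.
- **(C2)** There is a sequence $r_n\gg\log\log n$ such that, for every $x$, the elements of word length at most $r_n$ that fix $x$ generate an amenable group.

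Both conditions hold for the congruence quotients of any such $\Gamma\subset SL_k(\mathbb Z)$, where short words have no fixed points. These graphs can have short cycles through every vertex. The conditions also hold w.h.p. for free groups acting by independent uniform permutations [8,17].

Let the $\omega_x$ be i.i.d., with a fixed law whose support is a compact metric space $K$. Give $\Omega=K^\Gamma$ the product law, and put $(\tau_g\xi)(h)=\xi(gh)$. The disorder seen from $x$ is the configuration $\omega^x(g)=\omega_{xg}$.

A *model* is a finite sum $A=\sum_g a_g\,g$, where each $a_g$ is a continuous function of finitely many coordinates of $\Omega$. It defines a random matrix $A_n$. For each unitary representation $\rho$ of $\Gamma$, it also defines a deterministic operator $A^\rho$ on $L^2(\Omega;\mathcal H_\rho)$:
$$(A_n\psi)_x=\sum_ga_g(\omega^x)\psi_{xg},\qquad (A^\rho f)(\xi)=\sum_ga_g(\xi)\rho(g)f(\tau_g\xi).\tag{6}$$

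For the regular representation, $\Sigma=\operatorname{spec}A^{\rm reg}$ is the almost sure spectrum of the infinite system. For the trivial representation, $A^{\rm triv}r=\lambda r$ is the equation for an eigenvector whose entry at $x$ is a fixed function of $\omega^x$. It takes the place of the tree recursions (5)–(10) of [1]. We call $\mathbf A_n=A^{\sigma_n}$ the *cavity operator*. It is the direct sum of the $A^\rho$ over the irreducible components $\rho$ of $\sigma_n$.

**Theorem 3.** *Assume (C1) and (C2), and let $A$ be any model.*

*(a) In probability, $\|A_n\|-\|\mathbf A_n\|\to0$. Also $s(z)-\|(\mathbf A_n-z)^{-1}\|^{-1}\to0$ in probability, uniformly on compact sets, where the second term is zero on the spectrum of $\mathbf A_n$.*

*(b) Let $\gamma$ be a circle whose closed disc avoids $\Sigma$, and suppose that $(\mathbf A_n-z)^{-1}$ is bounded uniformly in $n$ and $z\in\gamma$. Then w.h.p. $A_n$ and $\mathbf A_n$ have the same number of eigenvalues inside $\gamma$, counted with algebraic multiplicity.*

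*(c) Suppose that this number is one, and that $A^{\rm triv}r=\lambda_{\rm isol}r$ with $\lambda_{\rm isol}$ inside $\gamma$ and $\mathbb E|r|^2=1$. Then the eigenvalue of $A_n$ tends to $\lambda_{\rm isol}$ in probability. Normalize its eigenvector to length $\sqrt n$ and choose its phase suitably. The empirical law of the entries then tends in probability to the law of $r$, in the quadratic Wasserstein distance.*

The count in (b) is exact even when it diverges with $n$. For Hermitian models, (a) gives the whole spectrum up to $o(1)$ in Hausdorff distance.

An important case is that of optimal expanders. Suppose that the restriction $\sigma_n^0$ of $\sigma_n$ to the complement of the constant vector converges strongly, meaning that $\|\sigma_n^0(b)\|\to\|{\rm reg}(b)\|$ for all $b\in\mathbb C\Gamma$ [8–10]. Then $\|A_n\|\to\max\{\|A^{\rm triv}\|,\|A^{\rm reg}\|\}$, and the count in (b) is that of the single operator $A^{\rm triv}$.

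***Oriented matrices.*** Suppose that $\Gamma$ is generated by distinct elements $g_1,\dots,g_c$, and has a *height function*: a homomorphism $\chi:\Gamma\to\mathbb Z$ with $\chi(g_i)=1$. This rules out directed cycles in the infinite graph, but allows undirected ones. Consider
$$(A_n\psi)_x=D_x\psi_x+\sum_{i=1}^cJ_{x,i}\,\psi_{xg_i}.\tag{7}$$
The rows $(D_x,J_{x,1},\dots,J_{x,c})$ are i.i.d. and bounded, with any dependence inside a row. Let $\mathcal O$ be the unbounded component of $\mathbb C\setminus(\Sigma\cup\operatorname{supp}D)$. Writing $\langle\cdot\rangle$ for the average over one row, define the deterministic $n\times n$ matrix
$$M_n(z)=\sum_{i=1}^c\Big\langle\frac{J_i}{z-D}\Big\rangle\,\sigma_n(g_i).\tag{8}$$

**Theorem 4.** *Assume (C1), (C2) and a height function. Let $Z\subset\mathcal O$ be compact, and suppose that $(1-M_n(z))^{-1}$ is bounded uniformly in $n$ and $z\in Z$. Then w.h.p. $A_n$ has no eigenvalue in $Z$. If $Z$ is a circle whose disc lies in $\mathcal O$, then w.h.p. the number of eigenvalues inside it equals the number of zeros of $\det(1-M_n(z))$ inside it.*

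***Adjacency matrices.*** Let the $J_i$ be i.i.d. and independent of $D$. The zeros in Theorem 4 then solve
$$\theta\,\langle J\rangle\,\big\langle(\lambda-D)^{-1}\big\rangle=1,\tag{9}$$
where $\theta$ runs over the eigenvalues of the unweighted adjacency matrix $C_n=\sum_i\sigma_n(g_i)$. The Perron eigenvalue $\theta=c$ gives Eq. (14) of [1], with no correction from the cycles.

The eigenvector does feel the cycles. Let $D=0$, $c\langle J\rangle\in\mathcal O$ and $\kappa=\langle|J|^2\rangle/|\langle J\rangle|^2>1$. Let $\alpha$ be the probability that two independent directed walks on $\Gamma$, started at the same vertex, ever use a common link. The eigenfunction $r$ of $A^{\rm triv}$ at $c\langle J\rangle$ then satisfies
$$\frac{|\mathbb E r|^2}{\mathbb E|r|^2}=\frac{1-\kappa\alpha}{1-\alpha}.\tag{10}$$
On a tree $\alpha=1/c$, and Eq. (10) is Eq. (15) of [1]. As soon as two directed paths can separate and rejoin, $\alpha>1/c$ and the tree formula fails.

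For a concrete case, suppose that $D=0$, that $|J|\le J_{\max}$, and that $C_n$ has norm at most $\varsigma$ on the complement of the constant vector. Assume $c|\langle J\rangle|>\varsigma J_{\max}$. Then, for small $\delta>0$, w.h.p. exactly one eigenvalue has modulus above $\varsigma J_{\max}+\delta$, and it tends to $c\langle J\rangle$.

These assumptions hold at weak disorder for $F_3\times F_3$ acting on $SL_2(\mathbb F_p)^2$, where $F_3\subset SL_2(\mathbb Z)$ is free of rank three. Indeed, one can take $\varsigma<c=6$ for large primes $p$ by [18]. Every link of these graphs lies on a square.

***Laplacian matrices.*** For i.i.d. positive rates and $D=-\sum_iJ_i$, the zeros in Theorem 4 solve
$$\theta\,\Big\langle\frac{J_1}{\lambda+J_1+\dots+J_c}\Big\rangle=1 .\tag{11}$$
Under the hypotheses of that theorem, the relaxation modes in $\mathcal O$ are thus obtained from the spectrum of the unweighted graph through one scalar function.

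***Discussion.*** On graphs of bounded degree, local disorder creates spectrum in only two ways: inside a small ball, or through an extended vector that adapts locally to the disorder. The cavity picture of outliers therefore does not depend on trees. By polynomial approximation, Theorem 3 also gives $\|e^{tA_n}\|-\|e^{t\mathbf A_n}\|\to0$ in probability at each fixed time, so the cavity operator governs transient growth as well.

Our results have two limits. First, they need bounded degrees and bounded weights, so the Poissonian and Gaussian ensembles of [1] are not covered. Second, inside $\Sigma$ they determine the pseudospectrum but do not count eigenvalues. For Hermitian models, $\Sigma$ is the support of the limiting spectral distribution. For non-Hermitian models it can be larger than the bulk, and outliers between the two sets are not treated here.

---

# Supplemental Material

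## S1. INTRODUCTION

Section S2 reduces Theorem 1 to a statement about a largest eigenvalue, which is proved in Section S3. Sections S4, S5 and S6 prove Theorems 2, 3 and 4.

Several ingredients have precedents. We use the Efron–Stein inequality and the standard variance bound for a largest eigenvalue [19]. Projections with uniformly small entries are the "ghosts" of coarse geometry [20]. The weights in Lemma S4 are a variant of a construction of Ozawa for wreath products [21, Sec. 15.3]. The computation of Eq. (10) is the usual second moment of a directed polymer [22]. To our knowledge, the bound in Lemma S3 and the construction in Section S3 C are new.

## S2. PRELIMINARIES

Let $H$ be a local Hermitian matrix, with largest eigenvalue $\Lambda$. Let $\Lambda_{\rm loc}$ be the maximum of $\langle\psi,H\psi\rangle$ over unit vectors supported in a ball of radius $R_n$. Let $\Lambda_{\rm cav}$ be the supremum of $\mathbb E\langle\psi,H\psi\rangle$ over cavity vectors.

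**Proposition S1.** $\Lambda-\max\{\Lambda_{\rm loc},\Lambda_{\rm cav}\}\to0$ *in probability.*

The matrix $H=-(A_n-z)^*(A_n-z)$ is local, and its three quantities are $-s^2$, $-s_{\rm loc}^2$ and $-s_{\rm cav}^2$. Proposition S1 therefore gives Eq. (5) at each $z$. Uniformity follows because $s$, $s_{\rm loc}$ and $s_{\rm cav}$ are 1-Lipschitz in $z$.

**Lemma S2.** *For local $H$, the variance of $\langle\psi,H\psi\rangle$ tends to zero, uniformly over cavity vectors $\psi$.*

*Proof.* The terms $X_x=\bar\psi_x(H\psi)_x$ satisfy
$$\sum_x\mathbb E|X_x|^2\le C\sum_x\mathbb E|\psi_x|^4\le C/\log n .$$
Each term is independent of all but $C^{L_n}$ of the others. The variance is thus at most $C^{L_n+1}/\log n$, which tends to zero by Eq. (2). ∎

Applying the lemma to $H$ and to the identity gives $\Lambda\ge\Lambda_{\rm cav}-o(1)$ w.h.p. Since also $\Lambda\ge\Lambda_{\rm loc}$, only the upper bound on $\Lambda$ remains.

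## S3. DERIVATION OF THE GENERAL THEOREM

Scale $H$ so that $\|H\|\le1$ for all $\omega$. Replace the graph by a fixed power of it, and divide $L_n$ and $R_n$ by that power, rounding down. This preserves Eq. (2) and can only decrease $\Lambda_{\rm loc}$ and $\Lambda_{\rm cav}$. We may then assume that $H_{xy}$ vanishes unless $y\in B(x,1)$, and that it depends only on the disorder in $B(x,1)\cap B(y,1)$. Let $\Delta$ bound the size of the unit balls.

Suppose that the upper bound fails. Rounding $\max\{\Lambda_{\rm loc},\Lambda_{\rm cav}\}$ to a finite grid, we find constants $\varepsilon,p_0>0$ and $E\in[-1,1]$ such that, along a subsequence,
$$\Lambda_{\rm cav}<E,\qquad \mathbb P\big(\Lambda_{\rm loc}\le E-\varepsilon,\ \Lambda\ge E+4\varepsilon\big)\ge p_0 .\tag{S1}$$
We shall derive a contradiction for large $n$.

Let $F(\omega)$ be the quantity $\varepsilon^{-1}\min\{E-\Lambda_{\rm loc},\ \Lambda-E-3\varepsilon\}$, truncated to $[0,1]$. Then $F=1$ on the event in Eq. (S1). Moreover, $F>0$ implies $\Lambda_{\rm loc}<E$ and $\Lambda>E+3\varepsilon$.

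### A. Delocalization above the local spectrum

Assume $F>0$, and let $P$ be the spectral projection of $H$ on $[E+\varepsilon,\infty)$. Write $R=R_n$, and let $H_B$ be the restriction of $H$ to $B=B(x,R)$. Then $(1+H)^Re_x=(1+H_B)^Re_x$ and $0\le1+H_B\le1+E$. Hence
$$P_{xx}\le\Big(\frac{1+E}{1+E+\varepsilon}\Big)^{2R}\le e^{-\varepsilon R}=:\eta .\tag{S2}$$
By Eq. (2), $\eta$ is smaller than every negative power of $\log n$.

Put
$$\beta=\frac{2\log n}{\varepsilon},\qquad \mathcal Z=\operatorname{Tr}e^{2\beta H},\qquad \Phi=\mathcal Z^{-1/2}e^{\beta H}.$$
The matrix $\Phi$ has Hilbert–Schmidt norm $\|\Phi\|_2=1$. When $F>0$, the eigenvalues below $E+2\varepsilon$ carry a fraction at most $ne^{-2\beta\varepsilon}=n^{-3}$ of $\mathcal Z$. Therefore
$$(\Phi^2)_{xx}\le\eta+n^{-3},\qquad \operatorname{Tr}\Phi(H-E)\Phi\ge\varepsilon\qquad\text{when }F>0.\tag{S3}$$

### B. Response to the disorder

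For a vertex $v$, a prime denotes a quantity evaluated after $\omega_v$ has been resampled independently.

**Lemma S3.** *For large $n$,* $\ \sum_v\mathbb E\|F\Phi-F'\Phi'\|_2^2\le I:=160\Delta\varepsilon^{-2}$.

*Proof.* The difference $W_v=H-H'$ has norm at most $2$ and is supported on $B(v,1)\times B(v,1)$. For a unit vector $u$, this gives
$$\sum_v\|W_vu\|^2\le4\Delta .\tag{S4}$$

*The factor $F$.* If $u$ attains $\Lambda$, then $\Lambda-\Lambda'\le\langle u,W_vu\rangle\le\|W_vu\|$. So $\sum_v(\Lambda-\Lambda')_+^2\le4\Delta$, and exchangeability gives $\sum_v\mathbb E(\Lambda-\Lambda')^2\le8\Delta$. The same argument applies to $\Lambda_{\rm loc}$. Thus
$$\sum_v\mathbb E(F-F')^2\le16\Delta\varepsilon^{-2}.\tag{S5}$$

*The factor $\Phi$.* Suppose that $F>0$ and $F'>0$. Let $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ be orthonormal eigensystems of $H$ and $H'$. Then
$$\|e^{\beta H}-e^{\beta H'}\|_2^2=\sum_{i,j}\big(e^{\beta\lambda_i}-e^{\beta\lambda_j'}\big)^2|\langle u'_j,u_i\rangle|^2=Y_v+Y'_v ,$$
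where $Y_v$ collects the terms with $\lambda_i>\lambda'_j$ and $Y_v'$ the others. Since $(\lambda_i-\lambda'_j)\langle u'_j,u_i\rangle=\langle u'_j,W_vu_i\rangle$, each term of $Y_v$ is at most
$$e^{2\beta\lambda_i}\min\{(\lambda_i-\lambda_j')^{-2},\beta^2\}\,|\langle u'_j,W_vu_i\rangle|^2 .$$
We sum over $j$ and omit the factor $e^{2\beta\lambda_i}$. There are three cases.

- If $\lambda_i<E+2\varepsilon$, the sum is at most $\beta^2\|W_vu_i\|^2$.
- If $\lambda_i\ge E+2\varepsilon$, the terms with $\lambda'_j<E+\varepsilon$ give at most $\varepsilon^{-2}\|W_vu_i\|^2$.
- If $\lambda_i\ge E+2\varepsilon$, the remaining terms give at most $\beta^2\|P'W_vu_i\|^2\le\beta^2\Delta\eta\|W_vu_i\|^2$. Here we used Eq. (S2) for $P'$, and the fact that $W_vu_i$ is supported on at most $\Delta$ vertices.

The indices $i$ of the first case carry a fraction at most $n^{-3}$ of $\mathcal Z$. Summing over $i$ and $v$ with Eq. (S4), we obtain
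$$\sum_v\mathbf 1_{F,F'>0}\,\frac{Y_v}{\mathcal Z}\le4\Delta\big(\beta^2n^{-3}+\varepsilon^{-2}+\beta^2\Delta\eta\big)\le8\Delta\varepsilon^{-2}.$$
The last step needs $\beta^2\eta\to0$, which holds because $R_n\gg\log\log n$.

Any two nonzero vectors satisfy $\big\|X/\|X\|-Y/\|Y\|\big\|\le2\|X-Y\|/\max\{\|X\|,\|Y\|\}$. Hence $\|\Phi-\Phi'\|_2^2\le4Y_v/\mathcal Z+4Y'_v/\mathcal Z'$, and by exchangeability
$$\sum_v\mathbb E\,\mathbf 1_{F,F'>0}\|\Phi-\Phi'\|_2^2\le64\Delta\varepsilon^{-2}.\tag{S6}$$
Finally, $\|F\Phi-F'\Phi'\|_2\le|F-F'|+\min\{F,F'\}\|\Phi-\Phi'\|_2$. Eqs. (S5) and (S6) give the lemma. ∎

### C. Construction of a cavity vector

Let $\zeta$ be an independent standard complex Gaussian vector, and put $\Psi(\omega)=F\Phi\zeta$. By Eqs. (S1) and (S3),
$$\mathbb E\|\Psi\|^2\le1,\qquad \mathbb E\sum_x|\Psi_x|^4\le2(\eta+n^{-3}),\qquad \mathbb E\langle\Psi,(H-E)\Psi\rangle\ge\varepsilon p_0 .\tag{S7}$$
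By Lemma S3, the numbers $I_{yv}=\mathbb E|\Psi_y-\Psi'_y|^2$, with $\omega_v$ resampled, sum to at most $I$. Hence there is an integer $\ell\in[1,L_n]$ such that
$$\sum_y\ \sum_{v:\ \operatorname{dist}(v,y)\in\{\ell,\ell+1\}}I_{yv}\le\frac{2I}{L_n}.\tag{S8}$$

Take an independent copy $\tilde\omega$ of the disorder. Let $\omega[x]$ equal $\omega$ on $B(x,\ell)$ and $\tilde\omega$ elsewhere, and define
$$\psi_x=\Psi_x(\omega[x]).$$
Each $\omega[x]$ has the law of $\omega$, so $\psi$ satisfies the first two bounds in Eq. (S7). Moreover, $H_{xy}(\omega)=H_{xy}(\omega[x])$. It follows that
$$\mathbb E\langle\psi,(H-E)\psi\rangle-\mathbb E\langle\Psi,(H-E)\Psi\rangle=\sum_{x\sim y}\mathbb E\,\bar\psi_xH_{xy}\big[\Psi_y(\omega[y])-\Psi_y(\omega[x])\big],$$
where the sum runs over ordered pairs of neighbours.

For neighbours $x$ and $y$, the configuration $\omega[x]$ is obtained from $\omega[y]$ by resampling the symmetric difference of $B(x,\ell)$ and $B(y,\ell)$. All vertices of that set are at distance $\ell$ or $\ell+1$ from $y$. By the Efron–Stein inequality, the mean square of the bracket is at most the inner sum in Eq. (S8). By Cauchy–Schwarz, the right-hand side above has modulus at most $\Delta(2I/L_n)^{1/2}$, which tends to zero. Thus
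$$\mathbb E\langle\psi,(H-E)\psi\rangle\ge\varepsilon p_0/2 .\tag{S9}$$

Now condition on $(\tilde\omega,\zeta)$. Each $\psi_x$ becomes a function of $\omega$ on $B(x,\ell)$. Let $N_1$, $N_2$ and $N_4$ be the conditional means of $\langle\psi,(H-E)\psi\rangle$, $\|\psi\|^2$ and $\sum_x|\psi_x|^4$. Note that $N_1\le2N_2$.

If $N_1>0$, then $\psi/\sqrt{N_2}$ cannot be a cavity vector, because $\Lambda_{\rm cav}<E$. This forces $N_4>N_2^2/\log n$. In all cases, therefore, $N_1\le2(N_4\log n)^{1/2}$. Averaging and using Eq. (S9),
$$\varepsilon p_0/2\le2\big(2(\eta+n^{-3})\log n\big)^{1/2}\to0 .$$
This contradiction proves Proposition S1 and Theorem 1. ∎

### D. Eigenvectors

Fix $\delta,\gamma_0>0$ and a finite $\delta$-net of a disc that contains all the spectra. For each point $z$ of the net, choose a cavity vector $\psi^z$ that attains Eq. (4) up to $o(1)$.

Let $\lambda$ be an eigenvalue at which both $s_{\rm loc}(\lambda)$ and the second smallest singular value of $A_n-\lambda$ are at least $\gamma_0$. Let $z$ be a nearest point of the net. By Theorem 1 and Lemma S2, w.h.p. and simultaneously for all such $\lambda$,
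$$\|\psi^z\|=1+o(1),\qquad \|(A_n-\lambda)\psi^z\|\le2\delta+o(1).$$
So $\psi^z$ is within $2\delta/\gamma_0+o(1)$ of the line spanned by the eigenvector.

## S4. RANDOM SIGNS

### A. Absence of extended outliers

Store each sign at one endpoint of its edge. Let $H$ be a Hermitian polynomial in $A_n$ and $A_n^*$. By Proposition S1, it suffices to show that $\Lambda_{\rm loc}\ge\Lambda_{\rm cav}-o(1)$ w.h.p.

Put $b=\Lambda_{\rm cav}-\delta$. Choose a cavity vector $\psi$ for which $X(\omega)=\langle\psi,(H-b)\psi\rangle$ has mean at least $\delta/2$.

For $t\in\{\pm1\}^n$, let $\omega_t$ be obtained by multiplying the sign of each edge $xy$ by $t_xt_y$. This preserves the law of $\omega$ and conjugates $H$ by $\operatorname{diag}(t)$. Put $\varphi_x(t)=t_x\psi_x(\omega_t)$. Then
$$X(\omega_t)=\langle\varphi(t),(H(\omega)-b)\varphi(t)\rangle .$$

The entry $\varphi_x(t)$ depends only on $t$ in $B(x,L_n+1)$, and it is odd in $t$. Consider the expansion $\varphi(t)=\sum_S\varphi^S\prod_{v\in S}t_v$. The entry $\varphi^S_x$ vanishes unless $S$ is a nonempty subset of $B(x,L_n+1)$. Each $\varphi^S$ is therefore supported in a ball of radius $L_n+1\le R_n$. Averaging over uniform $t$ gives
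$$\mathbb E_tX(\omega_t)=\sum_S\langle\varphi^S,(H-b)\varphi^S\rangle .$$
The left-hand side has the mean of $X$ and no larger variance, so it is positive w.h.p. by Lemma S2. Then some term on the right is positive, which means that $\Lambda_{\rm loc}>b$. ∎

### B. Optimality of the radius

For all large even $m$ there are cubic graphs with $m$ vertices and girth at least $c_0\log m$ [23]. Replace each edge by a path of $k$ edges, where $k$ is fixed and $kc_0>3C$. Choose $m$ so that the resulting graph has $(\tfrac12+o(1))\log_2n$ edges. Let $G_n$ consist of as many disjoint copies of it as possible, completed by isolated vertices. Let $A_n$ be its randomly signed adjacency matrix.

A given copy has only positive signs with probability $n^{-1/2+o(1)}$, so w.h.p. some copy does. Its Perron eigenvalue $\theta_k$, which depends only on $k$, is then an eigenvalue of $A_n$.

On the other hand, balls of radius $C\log\log n$ are subtrees of the $k$-fold subdivided cubic tree. That tree is nonamenable, so its spectral radius $\theta_k'$ is strictly smaller than $\theta_k$. Thus $\Lambda_{\rm loc}\le\theta'_k$. Section S4 A used only $L_n+1\le R_n$ to compare the two quantities, so also $\Lambda_{\rm cav}\le\theta'_k+o(1)$. At $z=\theta_k$ we get $s=0$ w.h.p., while $s_{\rm loc}$ and $s_{\rm cav}$ are at least $\theta_k-\theta_k'-o(1)$. This completes the proof of Theorem 2. ∎

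## S5. HOMOGENEOUS DISORDER

Models form a $*$-algebra $\mathfrak A$, with the rule $g\,a\,g^{-1}=a\circ\tau_g$ for a function $a$. Both maps in Eq. (6) are $*$-representations of $\mathfrak A$. We write $U_gf=f\circ\tau_g$, and $B_r$ for the ball of radius $r$ in $\Gamma$.

Choose nested finite Borel partitions of $K$ with diameters tending to zero. Discard the null cells, and replace $K$ by the inverse limit of the partitions. This changes neither $L^2(\Omega)$ nor the operators. It makes the *step functions*, which depend on the cells of finitely many coordinates, continuous and dense among continuous functions.

We take ${\rm reg}$ to be the right regular representation. The substitution $f(y,\xi)\mapsto f(y,\tau_y\xi)$ identifies $a^{\rm reg}$ with the direct integral of the infinite-volume operators
$$(a(\xi)\varphi)_y=\sum_ga_g(\tau_y\xi)\varphi_{yg}\qquad\text{on }\ell^2(\Gamma).$$
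Since the law of $\xi$ has full support, $\|a^{\rm reg}\|=\sup_\xi\|a(\xi)\|$.

### A. Dependence on distant disorder

**Lemma S4.** *Let $a\in\mathfrak A$ and $\delta>0$. There are a radius $L$ and a partition such that the conditional expectation $p$ on the cells of the coordinates in $B_L$ satisfies*
$$\|a^\rho(1-p)\|\le\|a^{\rm reg}\|+\delta\qquad\text{for every unitary representation }\rho .$$
*The bound persists for larger $L$ and finer partitions.*

*Proof.* By approximation, assume that the $a_g$ are step functions, for one partition, of the coordinates in $B_r$. Assume also that $a_g=0$ for $g\notin B_r$.

Split $L^2(K)$ into the constants, the step functions of mean zero, and their orthogonal complement. Then $L^2(\Omega)=\bigoplus\mathcal L_{S,T}$, where $S$ and $T$ are the finite sets of coordinates that carry the second and third summand. We have three facts:

- $U_g$ maps $\mathcal L_{S,T}$ to $\mathcal L_{gS,gT}$;
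- multiplication by $a_g$ preserves $T$ and $S\setminus B_r$;
- the range of $1-p$ is the sum of the spaces with $T\ne\emptyset$ or $S\not\subset B_L$.

For $(S,T)\neq(\emptyset,\emptyset)$, define a unit vector $w(S,T)\in\ell^2(\Gamma)$. It is proportional to $\mathbf 1_T$ if $T\neq\emptyset$, and to $v\mapsto\mathbf 1_S(v)e^{\nu|v|}$ otherwise. Here $|v|$ is the word length and $\nu>0$ is small. Setting $Wf=w(S,T)\otimes f$ on $\mathcal H_\rho\otimes\mathcal L_{S,T}$ defines an isometry on the functions of mean zero.

Let $\mathrm l$ be the left regular representation. For $g\in B_r$,
$$\|w(gS,gT)-\mathrm l(g)w(S,T)\|\le2(e^{\nu r}-1).$$
So $W$ intertwines $U_g$ with $\mathrm l(g)\otimes U_g$, up to this error.

Let $L\ge2r$, and let $\mathcal N$ be the sum of the spaces with $T\ne\emptyset$ or $S\not\subset B_{L-r}$. It is invariant under the $a_g$, and it contains the range of $U_g(1-p)$ for $g\in B_r$. On $\mathcal N$, replacing $w(S,T)$ by $w(S\setminus B_r,T)$ changes $W$ by at most $2|B_r|^{1/2}e^{-\nu(L-2r)}$. The modified map commutes with the $a_g$.

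Taking first $\nu$ small and then $L$ large, we obtain
$$\|(Wa^\rho-a^{\mathrm l\otimes\rho}W)(1-p)\|\le\delta .$$
By Fell's absorption principle [21], $\mathrm l\otimes\rho$ is a multiple of the regular representation. Hence $\|a^{\mathrm l\otimes\rho}\|=\|a^{\rm reg}\|$. ∎

With $\nu=0$ the intertwining of $U_g$ is exact. Consequently, for a matrix $b$ over $\mathbb C\Gamma$,
$$b^\rho=\rho(b)\ \text{on constant functions},\qquad \|b^\rho\|\le\|{\rm reg}(b)\|\ \text{on functions of mean zero}.\tag{S10}$$

### B. Norms

Let $h\in\mathfrak A$ be Hermitian, with range at most $r$. Scale and shift it so that it lies between $0$ and $1$ in all the representations. Put $b=\|h^{\rm reg}\|$ and $\mathbf h_n=h^{\sigma_n}$. We show that $\|h_n\|-\|\mathbf h_n\|\to0$ in probability.

Take $R_n=\lfloor r_n/2\rfloor-r$. Let $\mathcal X_n$ be the set of $x$ for which $g\mapsto xg$ is not injective on $B_{L_n+r}$. By (C1), we can let $L_n$ grow so slowly that $|\mathcal X_n|=o(\log n)$.

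*Step 1: both norms are at least $b-o(1)$.* For $\mathbf h_n$, copy a finitely supported, almost maximizing vector of $h^{\rm reg}$ into $V_n$ around some $x\notin\mathcal X_n$.

For $h_n$, choose $\xi$ and a finitely supported unit vector $\varphi$ with $\langle\varphi,h(\xi)\varphi\rangle>b-\delta$. This inequality involves finitely many coordinates of $\xi$, and it holds with positive probability. There are of order $n$ disjoint copies of the relevant ball in $V_n$, so w.h.p. it holds in one of them.

*Step 2: on balls of radius $R_n$, both operators are at most $b$.* Let $\Gamma_x$ be the amenable group in (C2). The map $\Gamma_xg\mapsto xg$ is injective on the ball of radius $r_n/2$ in $\Gamma_x\backslash\Gamma$. Choose coset representatives $t$, and lift a vector $\psi$ supported in $B(x,R_n)$ to that ball.

For a Følner set $\mathcal F\subset\Gamma_x$, put $\varphi_{kt}=|\mathcal F|^{-1/2}\mathbf 1_{\mathcal F}(k)\,\psi_{\Gamma_xt}$, with $k\in\Gamma_x$. Then $\|\varphi\|=\|\psi\|$. Along a Følner sequence, $\langle\varphi,h(\omega^x)\varphi\rangle\to\langle\psi,h_n\psi\rangle$. So $\Lambda_{\rm loc}\le b$. The same lift, applied to vectors with values in $L^2(\Omega)$, compares $\mathbf h_n$ with $h^{\rm reg}$.

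*Step 3: the upper bound.* By Eq. (3) and Cauchy–Schwarz, a cavity vector has mean mass at most $(|\mathcal X_n|/\log n)^{1/2}\to0$ on $\mathcal X_n$. We may therefore set it to zero there.

For $x\notin\mathcal X_n$, write $\psi_x=f_x(\omega^x)$, where $f_x$ depends on the coordinates in $B_{L_n}$. The coordinates of $\omega^x$ in $B_{L_n+r}$ are i.i.d., and $\omega^{xg}=\tau_g\omega^x$. Hence
$$\mathbb E\|\psi\|^2=\|f\|^2,\qquad \mathbb E\langle\psi,h_n\psi\rangle=\langle f,\mathbf h_nf\rangle .\tag{S11}$$
So $\Lambda_{\rm cav}\le\|\mathbf h_n\|+o(1)$. Proposition S1 and Steps 1 and 2 now give $\|h_n\|\le\|\mathbf h_n\|+o(1)$ w.h.p.

*Step 4: the lower bound.* By Step 1, we need only consider $n$ with $\|\mathbf h_n\|\ge b+2\delta$. Take a unit vector $f$ in the spectral subspace of $\mathbf h_n$ above $\|\mathbf h_n\|-\delta$. For each $k$ we can write $f=\mathbf h_n^kf_k$ with $\|f_k\|\le(b+\delta)^{-k}$.

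First apply Lemma S4 to $h^k$, with $k$ large and fixed. This gives a projection $p$, independent of $n$, with $\|(1-p)f\|\le\delta$. Next take $k=\lfloor R_n/r\rfloor$ and use Step 2, as in Eq. (S2). This gives
$$\|f_x\|_{L^2(\Omega)}\le\big(b/(b+\delta)\big)^k ,$$
which is smaller than every negative power of $\log n$.

The range of $p$ is a fixed finite-dimensional space of bounded functions, so $\|pf_x\|_\infty\le C\|f_x\|_{L^2}$. Put $\psi_x=(pf_x)(\omega^x)$ outside $\mathcal X_n$, and $\psi_x=0$ on $\mathcal X_n$. After normalization, $\psi$ is a cavity vector. By Eq. (S11) and Lemma S2, w.h.p. $\|h_n\|\ge\|\mathbf h_n\|-C\delta$ with an absolute constant $C$.

*Conclusion.* Apply the result to $A^*A$, to $C-(A-z)^*(A-z)$ and to $C-(A-z)(A-z)^*$. The last two show that the lower bounds of $\mathbf A_n-z$ and of its adjoint on unit vectors are both $s(z)+o(1)$ in probability. Their minimum is $\|(\mathbf A_n-z)^{-1}\|^{-1}$, which is 1-Lipschitz in $z$. This proves Theorem 3(a). ∎

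*Strong convergence.* Suppose that $\sigma_n^0$ converges strongly. The compression $ph^{\sigma_n^0}p$ is the image of a fixed matrix over $\mathbb C\Gamma$. Strong convergence extends to such matrices [10], so its norm tends to $\|ph^{\rm reg}p\|\le b$. By Step 4, spectral vectors above $b+\delta$ lie arbitrarily close to the range of a suitable $p$. Hence $\limsup\|h^{\sigma_n^0}\|\le b$ for every such $h$. It follows that the resolvent of $A^{\sigma^0_n}$ is eventually bounded on compact sets outside $\Sigma$. This gives the statement after Theorem 3.

### C. Multiplicities

Every subsequence has a further subsequence along which, almost surely, $\|a_n\|-\|a^{\sigma_n}\|\to0$ for all $a\in\mathfrak A$. This follows from part (a) and separability. Fix such a subsequence and realization. It suffices to show that the two counts eventually agree.

Let $\mathfrak B$ be the $C^*$-completion of $\mathfrak A$ for the seminorm $\limsup\|a_n\|=\limsup\|a^{\sigma_n}\|$. An element of $\mathfrak B$, or a matrix over it, has two realizations as a sequence of operators modulo null sequences. We call them *random* and *deterministic*; both are isometric. By Step 1, the map $a\mapsto a^{\rm reg}$ extends to $\mathfrak B$.

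For $z\in\gamma$, the element $A-z$ is invertible in the deterministic sequence algebra, and hence in its $C^*$-subalgebra $\mathfrak B$. The idempotent
$$Q=\frac1{2\pi i}\oint_\gamma(z-A)^{-1}dz\in\mathfrak B$$
is realized by the Riesz projections $Q_n$ of $A_n$ and $\mathbf Q_n$ of $\mathbf A_n$. We must show that their ranks eventually agree.

Since the disc avoids $\Sigma$, we have $Q^{\rm reg}=0$. Approximate $Q$ within $\delta$ by $q\in\mathfrak A$, and apply Lemma S4 to $q$ and $q^*$. We obtain $p$ such that $X_n=p\mathbf Q_np$ satisfies
$$\limsup\|\mathbf Q_n-X_n\|\le6\delta .\tag{S12}$$
Let $\phi=(\phi_1,\dots,\phi_m)$ be an orthonormal basis of step functions for the range of $p$ in $L^2(\Omega)$. We regard $\phi$ as a row over $\mathfrak A$, and $X_n$ as an $m\times m$ matrix of operators on $\ell^2(V_n)$.

For any $q\in\mathfrak A$, define a matrix over $\mathbb C\Gamma$ by
$$j(q)_{kl}=\sum_g\langle\phi_k,q_gU_g\phi_l\rangle\,g .$$
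Its random realization is $\sigma_n(j(q))=pq^{\sigma_n}p$, and ${\rm reg}(j(q))=pq^{\rm reg}p$. As $q\to Q$, the matrix $j(q)$ therefore converges to a matrix $j$ over $\mathfrak B$, whose random realization is $X_n$. By Eq. (S10) and $Q^{\rm reg}=0$, its deterministic realization is $X_n\otimes\Pi$, where $\Pi$ projects on the constant functions.

In the deterministic realization, $\phi j\phi^*$ is $p\mathbf Q_np$, and $j\phi^*Q\phi j$ is $X_n^3\otimes\Pi$. Thus, in $\mathfrak B$,
$$\|Q-\phi j\phi^*\|\le6\delta,\qquad j\phi^*Q\phi j=j^3 .\tag{S13}$$

We now read these relations in the random realization. We use the fact that an idempotent at distance less than one from an operator $Y$ has rank at most $\operatorname{rank}Y$, since $Y$ is injective on its range.

The first relation gives, for small $\delta$ and large $n$,
$$\operatorname{rank}Q_n\le\operatorname{rank}X_n\le\operatorname{rank}\mathbf Q_n .$$
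The second shows that $X_n^3$ is within $o(1)$ of a matrix of rank at most $\operatorname{rank}Q_n$. By Eq. (S12), $\limsup\|\mathbf Q_n-X_n^3\|\le18\delta\sup_n\|\mathbf Q_n\|^2$, which is less than one for small $\delta$. Hence $\operatorname{rank}\mathbf Q_n\le\operatorname{rank}Q_n$. This proves Theorem 3(b). ∎

### D. Eigenvectors

Approximate $r$ within $\delta$ in $L^2(\Omega)$ by a step function $\tilde r$, and put $\psi_x=n^{-1/2}\tilde r(\omega^x)$. By (C1) and the law of large numbers for finitely dependent variables, the empirical law of $\sqrt n\,\psi_x$ tends to the law of $\tilde r$. For the same reason, w.h.p. $\|(A_n-\lambda_{\rm isol})\psi\|\le C\delta$.

By part (a), the resolvent of $A_n$ is w.h.p. bounded on $\gamma$. The identity
$$(1-Q_n)\psi=-\frac1{2\pi i}\oint_\gamma\frac{(z-A_n)^{-1}(A_n-\lambda_{\rm isol})\psi}{z-\lambda_{\rm isol}}\,dz$$
then gives $\|(1-Q_n)\psi\|\le C'\delta$. Since $Q_n$ has rank one, $Q_n\psi$ is the eigenvector. It is within $C'\delta$ of $\psi$, and its eigenvalue is within $O(\delta)$ of $\lambda_{\rm isol}$. Letting $\delta\to0$ proves Theorem 3(c). ∎

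## S6. ORIENTED MATRICES

### A. The outlier equation

For $z\notin\operatorname{supp}D$, write
$$z-A=(z-D)(1-T),\qquad T=T(z)=(z-D)^{-1}\sum_iJ_i\,g_i .$$
Conjugation by the multiplication operator $e^{i\vartheta\chi}$ on $\ell^2(\Gamma)$ multiplies $T^{\rm reg}$ by $e^{\pm i\vartheta}$. So the spectrum of $T^{\rm reg}$ is rotation invariant. For $z\in\mathcal O$ it misses the point $1$, and hence the whole unit circle.

The Riesz projection on the unit disc is then continuous on $\mathcal O$, and it equals the identity for large $z$. Thus $T^{\rm reg}$ has spectral radius less than one throughout $\mathcal O$.

Fix $z\in\mathcal O$, and choose $k_0$ with $\|(T^{\rm reg})^{k_0}\|\le1/4$. Lemma S4 gives a projection $p$, involving only coordinates of heights in some interval $[-L,L]$, such that in every representation $\rho$,
$$\|T^{k_0}f\|\le\tfrac12\|f\|\qquad\text{whenever }pf=0.\tag{S14}$$
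Let $\mathbb E_{<k}$ and $\mathbb E_{\ge k}$ be the conditional expectations on the coordinates of height less than $k$ and at least $k$. Each $U_{g_i}$ raises heights by one, and the coefficients of $T$ depend only on the coordinate $e$, of height zero. Therefore
$$\mathbb E_{<k+1}T=T\,\mathbb E_{<k}\quad(k\ge0),\qquad \mathbb E_{\ge k+1}T=T\,\mathbb E_{\ge k}\quad(k\le-1).\tag{S15}$$

Let $\mathcal H_+$ be the range of $\mathbb E_{\ge0}$, and let $\mathcal H_0$ be its subspace of functions of mean zero. The space $\mathcal H_+$ is invariant under $T$. For $f\in\mathcal H_+$, the function $U_{g_i}f$ is independent of the coordinate $e$. Hence
$$\mathbb E\,Tf=M^\rho(z)\,\mathbb Ef,\qquad M^\rho(z)=\sum_i\Big\langle\frac{J_i}{z-D}\Big\rangle\rho(g_i).$$
So $T$ is block triangular for the chain $\mathcal H_0\subset\mathcal H_+\subset L^2(\Omega;\mathcal H_\rho)$, with middle block $M^\rho(z)$. We claim that the powers of the other two diagonal blocks decay exponentially, uniformly in $\rho$.

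*The first block.* For $f\in\mathcal H_0$ we have $\mathbb E_{<0}f=0$. Eq. (S15) gives $\mathbb E_{<k}T^kf=0$, so $pT^kf=0$ for $k>L$. Now iterate Eq. (S14).

*The last block.* Its $k$th power has the norm of $(1-\mathbb E_{\ge0})T^k=T^k(1-\mathbb E_{\ge-k})$. For $i\le k-L$, Eq. (S15) gives
$$T^i(1-\mathbb E_{\ge-k})=(1-\mathbb E_{\ge i-k})T^i ,$$
and $p$ annihilates the range of this operator. So Eq. (S14) can be iterated for the first $k-L$ steps. This proves the claim.

The two outer blocks of $1-T$ thus have inverses that are bounded uniformly in $\rho$. By continuity, the bound is also uniform on compact subsets of $\mathcal O$. Row and column elimination gives
$$z-A^\rho=\mathcal E_1(z)\,\operatorname{diag}\big(1,\ 1-M^\rho(z),\ 1\big)\,\mathcal E_2(z).$$
The factors $\mathcal E_1,\mathcal E_2$ are analytic on $\mathcal O$. They and their inverses are bounded on compact subsets, uniformly in $\rho$.

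Take $\rho=\sigma_n$. The hypothesis of Theorem 4 then bounds the resolvent of $\mathbf A_n$ on $Z$. Invertible analytic factors preserve algebraic multiplicities, and for a finite matrix function the multiplicity is the order of the zero of its determinant [24, Ch. XI]. So the eigenvalues of $\mathbf A_n$ in $\mathcal O$ are the zeros of $\det(1-M_n(z))$, with the same multiplicities. Theorem 3(a) and (b) now give Theorem 4. ∎

### B. Adjacency matrices

Take $\rho$ trivial, $D=0$ and $z=c\langle J\rangle\in\mathcal O$. Then $T1-1\in\mathcal H_0$. By the decay of the first block, $T^k1$ converges in $L^2$ to an eigenfunction $r$ with $\mathbb Er=1$.

The function $T^k1$ is the average, over directed paths of length $k$ from $e$, of the product of the weights $J/\langle J\rangle$. A path uses no link twice, because its height increases. Hence $\mathbb E|T^k1|^2=\mathbb E\kappa^{N_k}$, where $N_k$ counts the links shared by two independent walks of $k$ steps.

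Two walks can share a link only at the same step, after which they restart from a common vertex. So $N=\lim_kN_k$ satisfies $\mathbb P(N\ge i)=\alpha^i$. Since $\mathbb E|r|^2=\mathbb E\kappa^N$ is finite and $\kappa>1$, we get $\kappa\alpha<1$ and
$$\mathbb E|r|^2=\frac{1-\alpha}{1-\kappa\alpha}.$$
This is Eq. (10).

Finally, consider the case with a single outlier. By (C1), finitely supported vectors on $\Gamma$ can be copied into $V_n$, where they are asymptotically orthogonal to the constant vector. Hence $\|\sum_i{\rm reg}(g_i)\|\le\varsigma$. By entrywise comparison, $\Sigma$ lies in the disc of radius $\varsigma J_{\max}$.

For $|z|\ge\varsigma J_{\max}+\delta$, the matrix $M_n(z)=\langle J\rangle C_n/z$ has norm bounded away from one on the complement of the constant vector. On the constant vector it acts as $c\langle J\rangle/z$. Theorem 4 therefore gives exactly one outlier in this region, and it tends to $c\langle J\rangle$. ∎
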